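# One Transformation Matrix for All Phase-Difference Sensors: Structured Kalman Filtering of Inhomogeneous Atomic Clock Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured Kalman filter of Yan et al. filters only the observable part of an atomic clock ensemble and leaves a constant transformation matrix free. We ask whether this matrix can be chosen before knowing how the clocks will be compared. For the Gaussian clock model of any order, with unequal and possibly correlated noises and no noise-free clock difference, we give a closed-form matrix that depends only on the noise intensities. If one initial cross covariance takes a prescribed value, this matrix turns the optimal estimate of the observable state into the minimum mean-square-error time scale for every causal observation of the phase differences, whether noisy, intermittent, or quantized. Any other nonsingular Gaussian prior adds one explicit term. If the highest-order noise and the prior are nondegenerate, no other matrix reproduces the conventional Kalman filter for all linear sensors. Finally, we consider general linear Gaussian systems with invertible dynamics, a nonresonant spectrum, and generic noise on the observable state. There such a matrix exists for all noise correlations if and only if the unobservable part splits off and the observable part contains an internal model of it for every output.

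## I. Introduction

A timing laboratory cannot compare its clocks with ideal time. It compares them with each other and computes a time scale from the differences. In the standard model each clock is a chain of integrators driven by white noises [2], and the time deviations are predicted by a Kalman filter [3]. Since a deviation common to all clocks is invisible, the model is undetectable and the error covariance of the conventional Kalman filter (CKF) diverges. Brown [4] removed the divergent part and interpreted the result as an implicit ensemble mean, with weights computed from the current covariance. Greenhall [5] studied the tendency of this time scale to follow the clocks with the best long-term stability.

Yan, Kawaguchi, Yano, Hanado, and Ishizaki [1] avoid the divergence by a structured Kalman filter. It corrects only the observable state, and a constant matrix $\Gamma$ selects the unobservable coordinate that is left uncorrected. For identical clocks they show that $\Gamma=0$ reproduces the CKF and that the resulting atomic time does not depend on the measurement noise; see also [6].

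Less is known for unequal clocks. Ishizaki et al. [7] treat independent second-order clocks with a fixed sensor, and identify the stationary CKF with the weighted mean of best long-term stability. Dey et al. [8] treat mixtures of second- and third-order clocks. Their stationary filter corrects the unobservable state with a gain computed from the Riccati solution for the given sensor. In a related first-order problem, Mourikis and Roumeliotis [9] found that the growth rate of the uncertainty of a robot team does not depend on the accuracy or topology of its relative measurements.

In this paper, we ask whether one $\Gamma$ can serve all sensors. This looks overdetermined, because the gains of the CKF change whenever a link fails or a comparator is replaced. The answer is nevertheless affirmative.

- Theorem 1 gives an explicit matrix $\Gamma_\star$ for clocks of every order. Under a matching condition on the initial covariance, it is optimal at every finite time for every sensor of phase differences, linear or not. The theorem also gives the correction for other nonsingular Gaussian priors. From order three on, the implicit ensemble mean is in general not a weighted mean of phases.
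- Theorem 2 identifies the linear systems that have this property, under invertibility, nonresonance, and a generic condition on the noise. The criterion has the form of the internal model principle of Francis and Wonham [10].
- Theorem 3 assumes that the highest-order noise and the prior are nondegenerate on clock differences. It shows that $\Gamma_\star$ is unique and that, under the matching condition, a long outage leaves a permanent excess error with any other matrix.

**Notation.** The symbols $\otimes$, $(\cdot)^{\mathsf T}$, $(\cdot)^*$, and $(\cdot)^\dagger$ denote the Kronecker product, transpose, conjugate transpose, and Moore–Penrose inverse. The vector of $m$ ones is $\mathbf 1$, and $\|\cdot\|$ is the Frobenius norm. The $n\times n$ matrix $N$ has ones on its first superdiagonal and zeros elsewhere.

## II. Preliminaries and Problem

Consider $m\ge2$ clocks of order $n$,

$$
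x[k+1]=Fx[k]+v[k],\qquad \phi[k]=Hx[k],\qquad z[k]=Dx[k]. \tag{1}
$$

The state stacks $x_1,\dots,x_n\in\mathbb R^m$, which are the time deviations, frequency deviations, drifts, and so on. With $A_t=e^{tN}$ and sampling interval $\tau>0$, put

$$
A=A_\tau,\qquad F=A\otimes I_m,\qquad H=C\otimes V,\qquad D=\tfrac1m C\otimes\mathbf 1^{\mathsf T},
$$

where $C=[1\ 0\ \cdots\ 0]$ and the $j$th entry of $Vu\in\mathbb R^{m-1}$ is $u_j-u_m$. Thus $\phi$ is the vector of phase differences and $z$ is the ensemble time deviation. The noise $v$ is white, zero-mean, and Gaussian with covariance

$$
W=\int_0^\tau (A_t\otimes I_m)\,\mathrm{diag}(\Sigma_1,\dots,\Sigma_n)\,(A_t\otimes I_m)^{\mathsf T}dt. \tag{2}
$$

The case treated in [1] is $\Sigma_i=q_i^2I_m$. We allow any $m\times m$ matrices $\Sigma_i\succeq0$ with

$$
V(\Sigma_1+\dots+\Sigma_n)V^{\mathsf T}\succ0. \tag{3}
$$

The initial state $x[0]\sim\mathcal N(\hat x[0],P_0)$ is independent of $v$.

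A *sensor* specifies, for each $k$, the data $\mathcal Y_k$ available for estimating $z[k]$. We require only that

$$
\mathcal Y_k\subset\sigma(U,\phi[0],\dots,\phi[k])
$$

for some random element $U$ independent of $(x[0],v)$. This covers quantization, phase wrapping, outliers, delays, and data-dependent scheduling. For an estimate $\hat z[k]$, the *atomic time* is $\mathrm{TA}[k]=z[k]-\hat z[k]$. Its mean square is minimized by $\hat z[k]=\mathbb E[z[k]\mid\mathcal Y_k]$.

A *linear sensor* is $y[k]=M_k\phi[k]+w[k]$ with $\mathcal Y_k=\sigma(y[0],\dots,y[k-1])$. Here the matrices $M_k$ are arbitrary and deterministic, and the noises $w[k]\sim\mathcal N(0,R_k)$, $R_k\succ0$, are independent of each other and of $(x[0],v)$. Missing data correspond to $M_k=0$. With $H_k=M_kH$, the CKF

$$
\begin{aligned}
S_k&=H_kP_kH_k^{\mathsf T}+R_k, & L_k&=-FP_kH_k^{\mathsf T}S_k^{-1},\\
P_{k+1}&=(F+L_kH_k)P_kF^{\mathsf T}+W, & \hat x[k+1]&=F\hat x[k]-L_k\nu[k]
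\end{aligned} \tag{4}
$$

computes $\hat x[k]=\mathbb E[x[k]\mid\mathcal Y_k]$. The innovations $\nu[k]=y[k]-H_k\hat x[k]$ are white with covariances $S_k$ [11].

Let $T_o=I_n\otimes V$. In the coordinates $\xi_o=T_ox$ and $\eta=\frac1m(I_n\otimes\mathbf 1^{\mathsf T})x$, the model takes the form

$$
F=\begin{bmatrix}F_o&0\\E&F_u\end{bmatrix},\qquad
H=\begin{bmatrix}H_o&0\end{bmatrix},\qquad
W=\begin{bmatrix}W_o&W_{uo}^{\mathsf T}\\W_{uo}&W_u\end{bmatrix}, \tag{5}
$$

with $F_o=A\otimes I_{m-1}$, $F_u=A$, $E=0$, and $H_o=C\otimes I_{m-1}$. We also use (5) for general systems. Given $\Gamma$, define

$$
\Pi=[-\Gamma\ \ I],\qquad \xi_u=\eta-\Gamma\xi_o,\qquad E_\Gamma=E+F_u\Gamma-\Gamma F_o .
$$

The structured Kalman filter [1] applies (4) to $(F_o,H_o,W_o)$ alone. This gives a gain $\hat L_k$, a covariance $\hat P_k$, and a prediction $\hat\xi_o[k]$. It then sets

$$
\hat\xi_u[k+1]=E_\Gamma\hat\xi_o[k]+F_u\hat\xi_u[k],\qquad \hat\eta[k]=\hat\xi_u[k]+\Gamma\hat\xi_o[k]. \tag{6}
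$$

We always start it from $\hat x[0]$ and from $\hat P_0=P_o:=\mathrm{Cov}(\xi_o[0])$.

*Problem:* Call $(\Gamma,P_0)$ *exact* if the structured filter and the CKF almost surely give the same predicted state for every $k$ and every linear sensor. Does an inhomogeneous ensemble have an exact pair? If so, is it unique, and which property of the model is responsible?

## III. Proposed Transformation Matrix

The construction has four steps. None of the first three involves the sensor or $\tau$.

*1) Frequency-dependent weights:* Put $\Sigma(s)=\sum_{i=1}^n(-s^2)^{n-i}\Sigma_i$. By (3), a unique real rational vector $a(s)$ satisfies

$$
\mathbf 1^{\mathsf T}a(s)=1,\qquad V\Sigma(s)a(s)=0. \tag{7}
$$

At $s=\mathrm i\omega$ it is the usual vector of minimum-variance weights for the Fourier frequency $\omega$. Lemma 1 shows that it has an expansion $a(s)=\sum_{l\ge0}a_ls^l$ at the origin. The odd coefficients vanish, $\mathbf 1^{\mathsf T}a_0=1$, and $\mathbf 1^{\mathsf T}a_l=0$ for $l\geq1$. We set $a_l=0$ for $l<0$.

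*2) Transformation matrix:* Define

$$
\Gamma_\star=-\sum_{l=0}^{n-1}N^l\otimes a_l^{\mathsf T}V^\dagger. \tag{8}
$$

Since $V^\dagger V=I_m-\frac1m\mathbf 1\mathbf 1^{\mathsf T}$, the corresponding unobservable state is

$$
\xi_u=T_ux,\qquad T_u=\sum_{l=0}^{n-1}N^l\otimes a_l^{\mathsf T},\qquad C\xi_u=\sum_{l=0}^{n-1}a_l^{\mathsf T}x_{l+1}. \tag{9}
$$

*3) Initial cross covariance:* Let $X_\star$ be the $n\times n(m-1)$ matrix with $1\times(m-1)$ blocks

$$
X_{il}=-\sum_{0\le 2j\le l-1-i}(-1)^j\,a_{l-1-i-2j}^{\mathsf T}\,\Sigma_{l-1-j}V^{\mathsf T}. \tag{10}
$$

Call $P_0$ *matched* if $T_uP_0T_o^{\mathsf T}=X_\star$. Every $P_o\succ0$ extends to a matched $P_0$: let $\xi_u[0]$ be $X_\star P_o^{-1}\xi_o[0]$ plus an independent Gaussian vector.

*4) Time scale:* From an estimate $\hat\xi_o[k]$ of the observable state, form

$$
\hat z[k]=CA^k\hat\xi_u[0]+C\Gamma_\star\hat\xi_o[k]. \tag{11}
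$$

## IV. Main Results

The analysis rests on the following linear equations for a pair $(\Gamma,X)$:

$$
E_\Gamma=0,\qquad XH_o^{\mathsf T}=0,\qquad X-F_uXF_o^{\mathsf T}=W_{uo}-\Gamma W_o. \tag{12}
$$

We first solve them for the clock model and then explain their meaning.

**Lemma 1.** *Under (3), $a(s)$ has no pole at $s=0$, and $(\Gamma_\star,X_\star)$ satisfies (12) for every $\tau>0$.*

*Proof.* For the first claim we use the convex-combination property of weighted least squares [12]. Let $\Psi$ be the vertical stack of the matrices $\Sigma_i^{1/2}$. For real $\omega\ne0$ we have $\Sigma(\mathrm i\omega)=\Psi^{\mathsf T}\Theta\Psi$ with $\Theta$ positive and diagonal. Put $G=\Psi V^{\mathsf T}$ and $g=-\Psi\mathbf 1/m$. By (3), $G$ has full column rank, and

$$
a(\mathrm i\omega)=\mathbf 1/m+V^{\mathsf T}b,\qquad b=(G^{\mathsf T}\Theta G)^{-1}G^{\mathsf T}\Theta g.
$$

Let $G^{(r)}$ be $G$ with column $r$ replaced by $g$. Cramer's rule and the Cauchy–Binet formula give

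$$
b_r=\frac{\sum_J\theta_J\det G_J\det G_J^{(r)}}{\sum_J\theta_J(\det G_J)^2},
$$

where $J$ runs over the sets of $m-1$ rows and $\theta_J=\prod_{j\in J}\Theta_{jj}$. This is a convex combination of the numbers $\det G_J^{(r)}/\det G_J$ with $\det G_J\ne0$, and these do not depend on $\omega$. Hence $a(\mathrm i\omega)$ is bounded, and there is no pole at the origin.

Since $A$ commutes with $N$, we have $A\Gamma_\star=\Gamma_\star F_o$, which is the first equation in (12). Extend (10) to $1\le i,l\le n+1$. The sum is empty when $l\le i$. Thus $X_{i1}=0$, which is the second equation, and $X_{n+1,l}=0$. Moreover, for $i\le n$, $-X_{i,n+1}$ is the coefficient of $s^{n-i}$ in $a(s)^{\mathsf T}\Sigma(s)V^{\mathsf T}$, so it vanishes by (7).

The matrix $B=T_u\,\mathrm{diag}(\Sigma_1,\dots,\Sigma_n)T_o^{\mathsf T}$ has blocks $B_{il}=a_{l-i}^{\mathsf T}\Sigma_lV^{\mathsf T}$. The term $j\geq1$ of $X_{i,l+1}$ cancels the term $j-1$ of $X_{i+1,l}$, so

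$$
X_{i+1,l}+X_{i,l+1}=-B_{il},\qquad 1\le i,l\le n.
$$

Because the added row and column vanish, this reads $NX_\star+X_\star(N^{\mathsf T}\otimes I_{m-1})=-B$. Therefore

$$
\begin{aligned}
W_{uo}-\Gamma_\star W_o=T_uWT_o^{\mathsf T}
&=\int_0^\tau A_tB(A_t\otimes I_{m-1})^{\mathsf T}dt\\
&=-\int_0^\tau\frac{d}{dt}\Big[A_tX_\star(A_t\otimes I_{m-1})^{\mathsf T}\Big]dt
=X_\star-AX_\star F_o^{\mathsf T},
\end{aligned}
$$

which is the third equation. ∎

**Lemma 2.** *Consider any Gaussian system of the form (5). Suppose that $(\Gamma,X)$ satisfies (12) and that $\mathrm{Cov}(\xi_u[0],\xi_o[0])=X+\Lambda P_o$. Then, for each $k$, the vector $\xi_u[k]-F_u^k\Lambda\xi_o[0]$ is independent of $(U,\phi[0],\dots,\phi[k])$.*

*Proof.* Since $E_\Gamma=0$, we have $\xi_u[j+1]=F_u\xi_u[j]+\Pi v[j]$. Hence $X_j=\mathrm{Cov}(\xi_u[j],\xi_o[j])$ satisfies

$$
X_{j+1}=F_uX_jF_o^{\mathsf T}+W_{uo}-\Gamma W_o. \tag{13}
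$$

By (12), $X_j=X+F_u^j\Lambda P_o(F_o^{\mathsf T})^j$. For $j\le k$, using $XH_o^{\mathsf T}=0$, we obtain

$$
\mathrm{Cov}(\xi_u[k],\phi[j])=F_u^{k-j}X_jH_o^{\mathsf T}
=F_u^k\Lambda P_o(F_o^{\mathsf T})^jH_o^{\mathsf T}
=F_u^k\Lambda\,\mathrm{Cov}(\xi_o[0],\phi[j]).
$$

The vector in question is thus uncorrelated with $\phi[0],\dots,\phi[k]$. These variables are jointly Gaussian and $U$ is independent of the whole collection, which proves the claim. ∎

**Theorem 1.** *Consider the ensemble (1)–(3) with any sensor, and put $\hat\xi_o[k]=\mathbb E[\xi_o[k]\mid\mathcal Y_k]$.*

1. *If $P_0$ is matched, then (11) equals $\mathbb E[z[k]\mid\mathcal Y_k]$ for every $k$, and $(\Gamma_\star,P_0)$ is exact. With $\Xi_k=\mathrm{Cov}(\xi_o[k]-\hat\xi_o[k])$, the least mean-square atomic time is*

$$
C\,\mathrm{Cov}(\xi_u[k])\,C^{\mathsf T}+2CX_\star\Gamma_\star^{\mathsf T}C^{\mathsf T}+C\Gamma_\star\Xi_k\Gamma_\star^{\mathsf T}C^{\mathsf T}. \tag{14}
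$$

2. *More generally, suppose that $T_uP_0T_o^{\mathsf T}=X_\star+\Lambda P_o$ for some $\Lambda$, as is always the case when $P_o\succ0$. Then $\mathbb E[z[k]\mid\mathcal Y_k]$ equals (11) plus*

$$
CA^k\Lambda\big(\mathbb E[\xi_o[0]\mid\mathcal Y_k]-\mathbb E[\xi_o[0]]\big). \tag{15}
$$

*Proof.* By Lemmas 1 and 2, the conditional mean of $\xi_u[k]-A^k\Lambda\xi_o[0]$ given $\mathcal Y_k$ equals its mean. Hence

$$
\mathbb E[\xi_u[k]\mid\mathcal Y_k]=A^k\hat\xi_u[0]+A^k\Lambda\big(\mathbb E[\xi_o[0]\mid\mathcal Y_k]-\mathbb E[\xi_o[0]]\big).
$$

Since $z=C\xi_u+C\Gamma_\star\xi_o$, statement 2 follows. For matched $P_0$ take $\Lambda=0$. The right-hand side is then the solution of (6), so for a linear sensor both filters compute $\mathbb E[x[k]\mid\mathcal Y_k]$. Finally,

$$
\mathrm{TA}[k]=C\big(\xi_u[k]-\mathbb E[\xi_u[k]]\big)+C\Gamma_\star\big(\xi_o[k]-\hat\xi_o[k]\big).
$$

Here $\xi_u[k]$ is independent of $\hat\xi_o[k]$, and $\mathrm{Cov}(\xi_u[k],\xi_o[k])=X_\star$ by (13). This gives (14). ∎

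**Remark 1.** For matched $P_0$, the virtual clock (9) is the implicit ensemble mean for all sensors at once. Only the last term of (14) depends on the sensor, and only through the current observable error. Since (11) is a static function of $\hat\xi_o[k]$, the time scale forgets whatever the observable filter forgets. The proofs are unchanged for deterministic irregular sampling instants $t_k$, with $A^k$ replaced by $A_{t_k-t_0}$, because $(\Gamma_\star,X_\star)$ does not depend on $\tau$.

**Remark 2.** The customary choice of $P_0$ as a multiple of the identity is in general not matched for unequal clocks. The term (15) is then the whole difference from the optimum, and it only revises the initial calibration. If the $\mathcal Y_k$ increase, its bracket is an $L^2$-bounded martingale. So (15) is a polynomial in $k$ of degree less than $n$ whose coefficients converge.

**Remark 3.** For identical clocks, $a(s)=\mathbf 1/m$ and $\Gamma_\star=X_\star=0$, as in [1]. For $n=2$ and $V\Sigma_2V^{\mathsf T}\succ0$, (9) is the long-term optimal weighted mean, which was identified for the stationary filter in [7].

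Now let $n$ be arbitrary and $V\Sigma_nV^{\mathsf T}\succ0$. Then $V\Sigma(s)V^{\mathsf T}$ is invertible at $s=0$, so (7) modulo $s^n$ determines $a_0,\dots,a_{n-1}$. Consequently $\Gamma_\star$ depends only on the $\Sigma_i$ with $i>n/2$. For the same reason, (9) is a weighted mean of phases if and only if $V\Sigma_ia_0=0$ for all $i>n/2$.

We next ask which systems (5) have an exact pair. Call $W_o\succ0$ *regular* if there are no $\lambda\in\mathbb C$ and complex row vectors $\gamma\ne0$, $\psi$ with

$$
\gamma F_o=\lambda\gamma,\qquad \psi H_o^{\mathsf T}=0,\qquad \psi-\lambda\psi F_o^{\mathsf T}=\gamma W_o. \tag{16}
$$

**Lemma 3.** *If all eigenvalues of $F_o$ have modulus one, every $W_o\succ0$ is regular. For any observable pair $(H_o,F_o)$, Lebesgue-almost every $W_o\succ0$ is regular.*

*Proof.* Multiply the last equation of (16) by $\gamma^*$. Since $F_o^{\mathsf T}\gamma^*=\bar\lambda\gamma^*$, we get $(1-|\lambda|^2)\psi\gamma^*=\gamma W_o\gamma^*>0$. This is impossible if $|\lambda|=1$.

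For the second claim, let $p=\operatorname{rank}H_o$ and fix an eigenvalue $\lambda$. By observability, its left eigenspace $\mathcal G$ has dimension at most $p$. The vectors $\psi-\lambda\psi F_o^{\mathsf T}$ with $\psi H_o^{\mathsf T}=0$ form a space of codimension at least $p$. So there is a space $\mathcal K$ of row vectors, with $\dim\mathcal K=\dim\mathcal G$, such that $(\psi-\lambda\psi F_o^{\mathsf T})\kappa^{\mathsf T}=0$ for all such $\psi$ and all $\kappa\in\mathcal K$. Thus (16) is impossible whenever the pairing $\gamma W_o\kappa^{\mathsf T}$ on $\mathcal G\times\mathcal K$ is nondegenerate.

The determinant of this pairing is a polynomial in the entries of $W_o$. Take a basis $\{e_i\}$ of $\mathcal G\cap\mathcal K$, and complete it by $\{f_j\}$ in $\mathcal G$ and by $\{f_j'\}$ in $\mathcal K$. All these vectors are linearly independent. Hence some complex symmetric bilinear form takes the value one on the pairs $\{e_i,e_i\}$ and $\{f_j,f_j'\}$ and zero on all other pairs. Its pairing matrix is the identity, so the polynomial is nonzero. It therefore vanishes only on a null set of real symmetric matrices. There are finitely many $\lambda$, which completes the proof. ∎

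**Theorem 2.** *Consider a Gaussian system (5) in which $(H_o,F_o)$ is observable, $H_o$ has full row rank $p$, and $F_o,F_u$ are invertible. Assume that $F_o$ is nonresonant, meaning that no quotient of two distinct eigenvalues is a root of unity. Let $W_o\succ0$ be regular and $P_o\succ0$.*

1. *The pair $(\Gamma,P_0)$ is exact if and only if $\Gamma$ and $X=\mathrm{Cov}(\xi_u[0],\xi_o[0])$ satisfy (12).*
2. *Equations (12) have at most one solution.*
3. *They have a solution for every $W_{uo}$ if and only if both of the following hold.*
   - *Splitting: $E=\Gamma_0F_o-F_u\Gamma_0$ for some $\Gamma_0$.*
   - *Internal model: for every eigenvalue $\lambda$ of $F_u$, the matrix $F_o$ has $p$ Jordan blocks at $\lambda$, each at least as large as the largest block of $F_u$ at $\lambda$.*

   *If either condition fails, the matrices $W_{uo}$ that admit a solution lie in a proper affine subspace.*

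*Proof.* Sufficiency in statement 1 follows from Lemma 2 with $\Lambda=0$, as in Theorem 1.

For necessity, note that the structured filter has the form (4) with gain $[I;\Gamma]\hat L_k$ in place of $L_k$. The upper block of $L_k$ is $\hat L_k$, so the two filters have the same innovations. Since $S_k\succ0$, their predictions agree for all $k$ only if $\Pi L_k=0$ for all $k$. Now $P_k$ does not depend on $M_k$, and we may take $M_k=I$. Exactness therefore implies

$$
\Pi FP_kH^{\mathsf T}=0\quad\text{for every }k\text{ and every linear sensor}. \tag{17}
$$

Let $Z_j=\mathrm{Cov}(x[j])$, which is $P_j$ when nothing is measured. Its observable block $Z_{o,j}$ is positive definite. Fix $j$ and a nonzero $u\in\mathbb R^p$, and put $h=Z_jH^{\mathsf T}u$. For the sensor with $M_j=u^{\mathsf T}$, $R_j=1$, and all other $M_k=0$,

$$
P_{j+l}=Z_{j+l}-\frac{F^lh\,(F^lh)^{\mathsf T}}{u^{\mathsf T}Hh+1},\qquad l\ge1.
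$$

Applying (17) to both $P_{j+l}$ and $Z_{j+l}$ gives $(\Pi F^{l+1}h)(HF^lh)^{\mathsf T}=0$.

The linear recurrence sequence $u^{\mathsf T}HF^lh=u^{\mathsf T}H_oF_o^lZ_{o,j}H_o^{\mathsf T}u$ is positive at $l=0$. By the Skolem–Mahler–Lech theorem [13], a nonzero complex linear recurrence sequence has finitely many zeros if its characteristic roots are nonzero and no quotient of two distinct roots is a root of unity. (For clocks the sequence is simply a nonzero polynomial.) Hence $\Pi F^lh=0$ for all large $l$. Since $F^{-1}$ is a polynomial in $F$, this extends to all $l\ge0$, and so

$$
\Pi F^lZ_jH^{\mathsf T}=0,\qquad j,l\ge0. \tag{18}
$$

Let $\mathcal S$ be the span of the columns of all $F^lZ_jH^{\mathsf T}$. It is $F$-invariant and lies in $\ker\Pi$, which is the graph of $\Gamma$. Suppose that its projection to the $\xi_o$-space is a proper subspace. This projection is $F_o$-invariant, so it is annihilated by a left eigenvector $\gamma$ of $F_o$, with eigenvalue $\lambda\ne0$. The vectors $\psi_j=\gamma Z_{o,j}$ then satisfy

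$$
\psi_jH_o^{\mathsf T}=0,\qquad \psi_{j+1}=\lambda\psi_jF_o^{\mathsf T}+\gamma W_o.
$$

Taking differences gives $\lambda^j(\psi_1-\psi_0)(F_o^{\mathsf T})^jH_o^{\mathsf T}=0$ for all $j$. Observability forces $\psi_1=\psi_0$, which contradicts regularity.

Thus $\mathcal S$ is the whole graph of $\Gamma$, and its invariance means that $E_\Gamma=0$. Now (13) holds, and (18) with $l=0$ gives $X_jH_o^{\mathsf T}=0$ for all $j$. Taking differences again gives $F_u^j(X_1-X_0)(F_o^{\mathsf T})^jH_o^{\mathsf T}=0$. By invertibility and observability, $X_1=X_0$. This proves (12), and with it statement 1.

Next consider the linear map

$$
\mathcal L(\Delta,Y)=Y-F_uYF_o^{\mathsf T}+\Delta W_o
$$

on the space of pairs with $F_u\Delta=\Delta F_o$ and $YH_o^{\mathsf T}=0$. Statement 2 follows if $\mathcal L$ is injective. Suppose that $\mathcal L(\Delta,Y)=0$. Choose a basis $c_1,c_2,\dots$ of complex row vectors with

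$$
c_iF_u\in\lambda_ic_i+\mathrm{span}(c_1,\dots,c_{i-1}).
$$

Assume inductively that $c_j\Delta=c_jY=0$ for $j<i$. Then $\gamma=c_i\Delta$ and $\psi=-c_iY$ satisfy the three equations of (16) with $\lambda=\lambda_i$, so $\gamma=0$ by regularity. It follows that $F_o\psi^{\mathsf T}=\lambda_i^{-1}\psi^{\mathsf T}$ and $H_o\psi^{\mathsf T}=0$, so $\psi=0$ by observability. Hence $\Delta=Y=0$.

Finally, the splitting condition says exactly that $E_\Gamma=0$ is solvable. If it fails, (12) has no solution. If it holds, (12) becomes

$$
\mathcal L(\Gamma-\Gamma_0,X)=W_{uo}-\Gamma_0W_o,
$$

and it remains to decide when $\mathcal L$ is onto. Let $n_o,n_u$ be the dimensions of $\xi_o,\xi_u$. The target has dimension $n_un_o$. The domain has dimension $\delta+n_u(n_o-p)$, where $\delta$ is the dimension of the solution space of $F_u\Delta=\Delta F_o$. Being injective, $\mathcal L$ is onto exactly when $\delta=pn_u$. By the classical formula [14, Ch. VIII],

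$$
\delta=\sum_\lambda\sum_{i,j}\min\{d_i(\lambda),d_j'(\lambda)\},
$$

where $d_i(\lambda)$ and $d'_j(\lambda)$ are the Jordan block sizes of $F_u$ and $F_o$ at $\lambda$. Observability allows $F_o$ at most $p$ blocks at each eigenvalue. Therefore $\delta\le pn_u$, with equality exactly under the internal model condition. ∎

**Remark 4.** In robust regulation, a controller must contain one copy of the disturbance dynamics per regulated output [10]. Here the observable subsystem must contain such copies of the unobservable dynamics, and the robustness is with respect to the sensor. An ensemble has precisely enough of them: $m-1$ differences and $m-1$ copies of $A$.

The same count applies to identical agents with any observable single-output pair $(C,A)$ and invertible $A$. Nonresonance was used only for necessity in statement 1. So an exact pair also exists, for every regular $W_o$, when all clocks have additional periodic or Gauss–Markov states with the same dynamics.

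We return to the ensemble and evaluate the other choices of $\Gamma$.

**Theorem 3.** *Consider the ensemble (1)–(3) with $\Omega:=V\Sigma_nV^{\mathsf T}\succ0$ and $P_o\succ0$.*

1. *The pair $(\Gamma,P_0)$ is exact if and only if $\Gamma=\Gamma_\star$ and $P_0$ is matched.*
2. *Let $P_0$ be matched. For any linear sensor, the structured filter with matrix $\Gamma$ exceeds the least value of $\mathbb E[\mathrm{TA}[k]^2]$ by*

$$
e[k]=\sum_{i=0}^{k-1}\big\|CA^{k-1-i}(\Gamma-\Gamma_\star)\hat L_iS_i^{1/2}\big\|^2. \tag{19}
$$

3. *Let $P_0$ be matched and $\Gamma\ne\Gamma_\star$. Fix a linear sensor before time $k_0$. Let $M_k=0$ for $k_0\le k<k_1:=k_0+j$, and let $M_{k_1}=I$ with a fixed $R_{k_1}=R$. Then there is $c>0$ such that, for all large $j$ and any linear measurements afterwards,*

$$
e[k]+\dots+e[k+n-1]\ge cj\qquad\text{for every }k>k_1.
$$

*Proof.* The chain of integrators is controllable from its last state, so $\Omega\succ0$ gives $W_o\succ0$. The only eigenvalue of $F_o$ is one. Statement 1 now follows from Lemmas 1 and 3 and Theorem 2.

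The predictions of $\eta[k]$ for $\Gamma$ and $\Gamma_\star$ differ by

$$
-\sum_{i<k}A^{k-1-i}(\Gamma-\Gamma_\star)\hat L_i\nu[i].
$$

By Theorem 1, the error for $\Gamma_\star$ is orthogonal to these innovations. Their whiteness gives (19).

For statement 3, the observable covariance after the outage is

$$
\hat P_{k_1}=F_o^j\hat P_{k_0}(F_o^{\mathsf T})^j+W_o(j\tau),
$$

where $W_o(j\tau)$ is $W_o$ with $\tau$ replaced by $j\tau$. The $(l,1)$ block of the first term is $O(j^{2n-1-l})$. In the second term the noise of order $n$ dominates. Hence the $l$th block of $\hat P_{k_1}H_o^{\mathsf T}$ is

$$
\alpha_l\,j^{2n-l}\big(\Omega+o(1)\big),\qquad \alpha_l=\frac{\tau^{2n-l}}{(2n-l)(n-l)!\,(n-1)!},
$$

and $S_{k_1}=\alpha_1j^{2n-1}(\Omega+o(1))$.

Let $\rho$ index the last nonzero row of $\Gamma-\Gamma_\star$. Write row $\rho$ of $(\Gamma-\Gamma_\star)F_o$ in blocks as $[\beta_1\ \cdots\ \beta_n]$, and let $l$ be the first index with $\beta_l\ne0$. Row $\rho$ of $K=(\Gamma-\Gamma_\star)\hat L_{k_1}S_{k_1}^{1/2}$ is then

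$$
-\alpha_l\alpha_1^{-1/2}\,j^{\,n-l+1/2}\big(\beta_l\Omega^{1/2}+o(1)\big).
$$

For large $j$ its squared norm is at least $c'j$, with $c'>0$. The later rows of $K$ vanish and $A$ is unit upper triangular, so $A^tK$ has the same row $\rho$ for every $t\ge0$. Let $\mathcal O$ be the invertible observability matrix of $(C,A)$. Keeping only the term $i=k_1$ in (19), we obtain

$$
\sum_{r=0}^{n-1}e[k+r]\ge\|\mathcal OA^{k-1-k_1}K\|^2\ge\sigma_{\min}(\mathcal O)^2c'j. \qquad ∎
$$

**Remark 5.** The cost in [1] is a nonnegative combination of the squared means and the variances of $\mathrm{TA}[k]$ over a finite horizon. An initial bias common to all clocks leaves the innovations unchanged, so it contributes equally for every $\Gamma$. For matched $P_0$ and such a bias, (19) shows that $\Gamma_\star$ minimizes that cost for every horizon and every choice of its weights.

## V. Numerical Examples

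This section gives two examples with $n=3$ and independent clocks, computed exactly. Write $\Sigma_i=\mathrm{diag}(q_{i1}^2,\dots,q_{im}^2)$. The $j$th entry of $a(s)$ is proportional to

$$
\big(q_{3j}^2-s^2q_{2j}^2+s^4q_{1j}^2\big)^{-1}. \tag{20}
$$

*1) Case 1:* Suppose that all $q_{3j}>0$. Let $w_j\propto q_{3j}^{-2}$ sum to one, and put $r_j=q_{2j}^2/q_{3j}^2$ and $\bar r=\sum_jw_jr_j$. Expanding (20) gives the implicit ensemble mean

$$
C\xi_u=\sum_jw_jx_1^j+\sum_jw_j(r_j-\bar r)\,x_3^j,
$$

where $x_i^j$ is the $j$th entry of $x_i$. It involves the drifts unless all ratios $r_j$ are equal.

For a direct check, take $m=2$, $\tau=1$, $\Sigma_1=\Sigma_3=I_2$, and $\Sigma_2=\mathrm{diag}(3,1)$. Then $\Gamma_\star=-\frac12N^2$, and the only nonzero entry of $X_\star$ is $X_{23}=-1$. From (2),

$$
W_{uo}-\Gamma_\star W_o=
\begin{bmatrix}\frac13&\frac12&0\\ \frac12&1&0\\0&0&0\end{bmatrix}+
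\begin{bmatrix}\frac16&\frac12&1\\0&0&0\\0&0&0\end{bmatrix}=
\begin{bmatrix}\frac12&1&1\\ \frac12&1&0\\0&0&0\end{bmatrix}
=X_\star-AX_\star A^{\mathsf T},
$$

in agreement with (12).

Here $\Gamma=0$ gives the long-term optimal weighted mean. For matched $P_0$, its excess error is one quarter of the variance of the predicted drift difference,

$$
e[k]=\tfrac14\big((P_o)_{33}+2k-(\hat P_k)_{33}\big).
$$

With complete data and constant measurement noise, this is $k/2+O(1)$. The excess is unbounded, although it is of lower order than the total variance, which grows like $k^5/40$.

*2) Case 2:* Consider the mixed ensemble of [8]. It has a nonempty set $\mathcal C$ of cesium clocks, with $q_{3j}=0$, $q_{2j}>0$, and zero drift, and a set $\mathcal M$ of masers, with $q_{3j}>0$. Put $\mu=(\sum_{j\in\mathcal C}q_{2j}^{-2})^{-1}$. Multiplying (20) by $-s^2$ and expanding gives

$$
C\xi_u=\mu\sum_{j\in\mathcal C}\frac{x_1^j}{q_{2j}^2}-\mu\sum_{j\in\mathcal M}\frac{x_3^j}{q_{3j}^2}.
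$$

The masers thus enter through their drifts only.

Suppose that $P_0$ is nonsingular apart from the zero cesium drifts. A null vector of $P_o$ then has only a third block $u$, with $V^{\mathsf T}u$ supported on $\mathcal C$. The matrix $T_uP_0T_o^{\mathsf T}$ annihilates such vectors. So does $X_\star$, because $X_{13}=X_{33}=0$ and $X_{23}u=-\mu\mathbf 1^{\mathsf T}V^{\mathsf T}u=0$. Hence $\Lambda$ exists, and statement 2 of Theorem 1 applies.

*3) Discussion:* For a single stationary sensor, the structured filter depends on $\Gamma$ only through $\Gamma\hat L_\infty$. This leaves at least $n(n-1)(m-1)$ parameters undetermined, and under the assumptions of Theorem 3 sensor independence fixes them all.

The restriction to phase differences is essential. If frequency differences are measured as well, then $p=2(m-1)$ and the internal model condition fails. For example, let $n=2$, $\Omega\succ0$, and $P_o\succ0$. An exact pair for these larger sensors must still have $(\Gamma,X)=(\Gamma_\star,X_\star)$, while (12) now forces $X=0$. It therefore exists only if $V\Sigma_1a_0=0$, that is, only if the weights that are optimal for the random-walk frequency noise are also optimal for the white frequency noise.

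## VI. Conclusion

We asked whether the transformation matrix of the structured Kalman filter can be chosen independently of the sensor. For Gaussian clock ensembles satisfying (3), the first $n$ Taylor coefficients of the minimum-variance weights provide such a matrix. With a matched initial covariance it gives the minimum mean-square-error time scale for every causal sensor of phase differences, and other nonsingular Gaussian priors add one explicit term. With nondegenerate highest-order noise and prior, it is the only matrix that reproduces the CKF for all linear sensors. Under the assumptions of Theorem 2, the property holds for all noise correlations exactly when the unobservable dynamics split off and the observable subsystem contains an internal model of them for every output. Optimality here refers to the mean-square atomic time with known, constant noise intensities, and does not imply optimal short-term frequency stability.
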